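\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title{\bf A Short Proof of Asymptotic Optimality\\ for Rank-based Model Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust rank-based model averaging ({\sf RRMA}) was proposed by Lv and Li (2026) for estimating an average treatment effect from panel data. Its main guarantee is that the cross-validated model weights asymptotically attain the smallest rank-based risk. We give a short proof whose only probabilistic input is a Bernstein inequality for bounded sums. It needs no convergence rate for the candidate estimators, no score expansion and no theory of $U$-statistics. It covers all the model sizes and numbers of models allowed originally, removes one of the original conditions, and gives convergence in mean. The numbered conditions of the original theorem are not sufficient on their own. We also use the mixing and density assumptions that its authors describe in words, together with a stability assumption on the leverage weights. An example with independent observations shows that the last assumption cannot be omitted.
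\end{abstract}

\section{Introduction}

We study the choice of model weights when the untreated outcome of one treated unit is predicted from many control units. Predictions of this kind underlie the synthetic control method of Abadie and Gardeazabal (2003) and the panel approach of Hsiao et al.\ (2012). Lv and Li (2026), hereafter LL, fit each candidate model by weighted rank regression and combined the fits by growing window cross-validation. Their Theorem 1 states that the risk of the selected weights, divided by the smallest attainable risk, tends to one in probability.

Optimality of cross-validated weights has been studied for many losses. Hansen and Racine (2012) established it for least squares, Lu and Su (2015) for quantile regression, and Zhang and Liu (2023) for $K$-fold cross-validation. Yu et al.\ (2024) treated general losses, starting from an assumed convergence rate for the candidate predictions. Wan et al.\ (2025) allowed exponentially many candidates for independent data by means of symmetrization. However, these losses are sums over observations, whereas the rank loss is a sum over dependent pairs. Shen et al.\ (2020) obtained exponential bounds for certain sums over dependent pairs through a random Fourier expansion of the kernel.

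The usual argument derives a uniform rate for the candidate estimators and compares it with the smallest risk. Proposition 1 and Condition (C8) of LL follow this pattern. Their supplementary proofs were not available to us, so our comparison is with the route indicated in their main text. We know of no other proof of their theorem.

This note makes three contributions. First, we shorten the argument. The rank risk is automatically bounded away from zero, so consistency of the candidates is enough. Consistency follows from a second difference of the absolute value, and sums over pairs reduce to ordinary sums when one member of the pair is held fixed. Second, we obtain convergence in mean under a weaker growth condition and without (C8). Third, we make the hypotheses explicit. The statement with only the numbered conditions of LL is false (Example 1), so what we prove is that statement with Conditions (A1)--(A3) below. The first two come from LL's discussion of their conditions, and the third is ours.

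The devices we combine are known. The localization of convex minimizers follows Hjort and Pollard (1993), and bounding an excess risk through a midpoint is used by Bartlett et al.\ (2006). Beutner and Z\"ahle (2012), among others, reduce pairwise statistics to the ordinary empirical process. The discretization of the simplex is Maurey's (Pisier, 1981); see Lecu\'e (2013) for its use in aggregation. A risk bounded away from zero also appears in Lu and Su (2015). The proofs are given in full in the Supplementary Material at the end of this note.

\section{Methodology}

\subsection{Notation and model set-up}

Only the pre-treatment sample is involved. Its size $n=T_1$ is even, and the observations $Z_t=(Y_t,X_t)$ satisfy
\[
Y_t=\alpha+X_t^\top\beta+\epsilon_t,\qquad t\in[n]=\{1,\dots,n\},
\]
where $Y_t$ is the outcome of the treated unit and $X_t$ collects those of the controls. Model $s\in\{1,\dots,S\}$ uses a subvector $X_t^{(s)}$ of length $p_s\ge1$. Both $S$ and $\bar p=\max_sp_s$ may grow with $n$. For observations and residuals, a double subscript denotes a difference, as in $Y_{tt'}=Y_t-Y_{t'}$. The letter $C$ denotes positive constants that do not depend on $n$.

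A \emph{window} is a set $I\subseteq[n]$ of at least $n/2$ consecutive integers. The validation window is $V=\{n/2+1,\dots,n\}$. We write $\av{\cdot}_I$ for the average over all $(t,t')\in I^2$. LL divide by $|I|(|I|-1)$ instead of $|I|^2$. The diagonal terms of each loss vanish, so this affects neither minimizers nor risk ratios.

\subsection{Rank-based estimation of the candidate models}

Given $m$ points in $\mathbb R^q$, let $\{x:(x-\hat\zeta)^\top\hat\Sigma^{-1}(x-\hat\zeta)\le\chi^2_{q,0.5}\}$ be the minimum volume ellipsoid (MVE) covering $\lfloor(m+q+1)/2\rfloor$ of them (Rousseeuw and van Zomeren, 1990). The \emph{leverage weight} of a point $x$ is
\[
\min\big\{1,\ \chi^2_{q,0.95}\big/(x-\hat\zeta)^\top\hat\Sigma^{-1}(x-\hat\zeta)\big\}.
\]
These weights lie in $[0,1]$, and at least half of the $m$ points have weight one. Apart from (A3) below, the theorem uses nothing else about them.

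Let $\hat h^{(s)}_t$ be the leverage weights of $X_1^{(s)},\dots,X_n^{(s)}$, and put $b^{(s)}_{tt'}=\hat h_t^{(s)}\hat h_{t'}^{(s)}$. On a window $I$, the slope estimator $\hat\beta_I^{(s)}$ minimizes
\[
\cL_I^{(s)}(\theta)=\av{b^{(s)}_{tt'}\,|Y_{tt'}-X_{tt'}^{(s)\top}\theta|}_I ,
\]
and the intercept estimator $\hat\alpha_I^{(s)}$ is a median of $\{Y_t-X_t^{(s)\top}\hat\beta^{(s)}_I:t\in I\}$. The pseudo-true slope $\beta^{*(s)}$ minimizes $\E\cL^{(s)}_{[n]}$, and $\alpha^{*(s)}$ minimizes $x\mapsto\E\av{|Y_t-X_t^{(s)\top}\beta^{*(s)}-x|}_{[n]}$. Define
\[
\mu_t^{*(s)}=\alpha^{*(s)}+X_t^{(s)\top}\beta^{*(s)},\qquad
e_t^{(s)}=Y_t-\mu_t^{*(s)}=\epsilon_t+u_t^{(s)}.
\]
The approximation bias $u_t^{(s)}$ is an affine function of $X_t$.

\subsection{Selection of the model weights}

For $t\in V$, model $s$ forecasts $Y_t$ by $\hat\mu_t^{(s)}=\hat\alpha_{[t-1]}^{(s)}+X_t^{(s)\top}\hat\beta^{(s)}_{[t-1]}$, with error $\hat e_t^{(s)}=Y_t-\hat\mu_t^{(s)}$. Dropping the superscript gives vectors $\hat\mu_t,\hat e_t,e_t\in\mathbb R^S$. Let $\hat h_t^{(0)}$ be the leverage weights of $\{\hat\mu_t:t\in V\}$, and put $\tau_{tt'}=\hat h_t^{(0)}\hat h_{t'}^{(0)}$. On $\cW=\{w\in[0,1]^S:\sum_sw_s=1\}$ define
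\[
\cC(w)=\av{\tau_{tt'}|w^\top\hat e_{tt'}|}_V,\qquad
\cC^*(w)=\av{\tau_{tt'}|w^\top e_{tt'}|}_V,
\]
and the risks $\cR(w)=\E\,\cC(w)$ and $\cR^*(w)=\E\,\cC^*(w)$. The {\sf RRMA} weight vector $\hat w$ minimizes $\cC$ over $\cW$.

\section{Theoretical results}

Let $\xi_n=\inf_{\cW}\cR^*$ and $U_n=\sup_{w\in\cW}\av{\tau_{tt'}\big||w^\top\hat e_{tt'}|-|w^\top e_{tt'}|\big|}_V$. Let $g(\cdot\mid X_t)$ be the conditional density of $\epsilon_t$, and for $t\ne t'$ let $f_{tt'}(\cdot\mid X_{tt'})$ be that of $\epsilon_{tt'}$. With diagonal terms equal to zero, put
\begin{align*}
\Omega^{(s)}&=\E\av{b^{(s)}_{tt'}f_{tt'}(-u^{(s)}_{tt'}\mid X_{tt'})X^{(s)}_{tt'}X_{tt'}^{(s)\top}}_{[n]},\\
\Psi^{(s)}&=n\operatorname{Cov}\av{b^{(s)}_{tt'}\operatorname{sgn}(e^{(s)}_{tt'})X^{(s)}_{tt'}}_{[n]}.
\end{align*}
LL write these matrices as limits. Since their dimensions may change with $n$, we take them at sample size $n$ (see also Remark 2). The conditions in Theorem 1 of LL, with their labels, are as follows.

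\begin{enumerate}
\item[(C1)] The densities $g$ and $f_{tt'}$ exist and are continuously differentiable. They and their derivatives are bounded by a constant $\bar f$.
\item[(C2)] For positive constants $\rho_1^{(s)}$ and $\rho_2^{(s)}$, we have $\lambda_{\min}(\Omega^{(s)})\ge\rho_1^{(s)}$ and $\lambda_{\max}(\Psi^{(s)})\le\rho_2^{(s)}$. Write $\rho_1=\min_s\rho_1^{(s)}$ and $\rho_2=\max_s\rho_2^{(s)}$.
\item[(C3)] $\|X_t\|_\infty\le c$ for a constant $c$, which we take to be at least one.
\item[(C4)] $\rho_2/\rho_1^{2}=o(n\log n)$, $\ \bar p^4\log n=o(\rho_1^2n)$ and $Sn^{-\rho_1^2\bar p/\rho_2}\to0$.
\item[(C7)] The sequence $U_n/\xi_n$ is uniformly integrable.
\item[(C8)] $\bar p\sqrt{\log n/n}=o(\xi_n)$.
\end{enumerate}
We use three further conditions.
\begin{enumerate}
\item[(A1)] The sequence $(Z_t)$ is strictly stationary and $\E Y_t^2\le C$. Its strong mixing coefficient at lag $k\ge1$ is at most $e^{-\gamma k}$, for a constant $\gamma>0$.
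\item[(A2)] For a constant $\kappa>0$ and every $s$, we have $g(-u_t^{(s)}\mid X_t)\ge\kappa$ almost surely.
\item[(A3)] There are nonrandom functions $h_0,\dots,h_S$ with values in $[0,1]$, possibly depending on $n$, such that $\E\eta_0\to0$ and $\E\max_{s\ge1}\eta_s=o(\rho_1/\bar p)$, where
\[
\eta_0=\av{|\hat h_t^{(0)}-h_0(X_t)|}_V,\qquad \eta_s=\av{|\hat h_t^{(s)}-h_s(X_t)|}_{[n]}\quad(s\ge1).
\]
\end{enumerate}

Condition (A1) specifies the dependence. LL explain their (C5) as exponential $\rho$-mixing, which implies the mixing bound in (A1), but they do not list (C5) in Theorem 1. We take stationarity in the strict sense. Condition (A2) comes from their explanation of (C1), according to which the densities are also bounded away from zero. No density has this property on the whole line, and we require it only of $g$, at one point per model. Condition (A3) has no counterpart in LL. It says that the leverage weights settle down, and it is trivial if they are fixed functions of the covariates. Example 1 shows that neither (A1) nor (A3) can be deleted. We do not claim that the three conditions are the weakest possible.

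In place of (C4) we need only
\begin{equation}\label{rate}
\bar p^{\,2}(\bar p\log n+\log S)\log^2n=o(\rho_1^2n).
\end{equation}

\begin{proposition}\label{p1}
Assume (C1)--(C3), \eqref{rate}, (A1), (A2) and the part of (A3) with $s\ge1$. Then, with $I$ ranging over all windows,
\[
\max_{s,I}\big\{\|\hat\beta_I^{(s)}-\beta^{*(s)}\|_1+|\hat\alpha_I^{(s)}-\alpha^{*(s)}|\big\}\overset{p}{\to}0 .
\]
\end{proposition}

\begin{proposition}\label{p2}
(a) Under (C1), $\xi_n\ge1/(256\bar f)$ for $n\ge32$.

(b) Under (C1)--(C3), \eqref{rate} and (A1)--(A3), $\xi_n\le C$ and $\E\sup_{\cW}|\cC^*-\cR^*|\to0$.
\end{proposition}

\begin{thm}\label{main}
Assume (C1)--(C3), (C7) and (A1)--(A3). If (C4) holds, or more generally if \eqref{rate} holds, then
\[
\frac{\cR(\hat w)}{\inf_{w\in\cW}\cR(w)}\longrightarrow1\qquad\text{in mean, and hence in probability.}
\]
\end{thm}

\begin{remark}
Condition (C8) is not needed, and under \eqref{rate} neither is the bound on $\Psi^{(s)}$. The minimizer of $\cR^*$ need not be unique or interior, and the candidates need not be mis-specified. When $\rho_1$ is bounded below and $\log S=O(\bar p\log n)$, condition \eqref{rate} allows $\bar p=o(n^{1/3}/\log n)$, whereas (C4) requires $\bar p=o\{(n/\log n)^{1/4}\}$.
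\end{remark}

\begin{remark}
For a fixed law and a fixed finite list of models, (A3) holds whenever the MVE estimates converge in probability to nonrandom limits with nonsingular scatter matrices. For $s\ge1$ this follows from continuity and bounded convergence, and for $s=0$ it then follows from Proposition \ref{p1}. For the MVE in growing dimension, (A3) remains an assumption. If the law, the individual models and the $h_s$ do not change with $n$, the limit form of (C2) serves equally well: inequality \eqref{gram} below is then obtained by letting $n\to\infty$ for each fixed $s$.
\end{remark}

\section{Two examples}

This section concerns the hypotheses and is not used in the proofs. Both examples fit the factor model of LL, with the controls as factors and with an idiosyncratic error for the treated unit only. ``With high probability'' means with probability tending to one.

\medskip\noindent
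\textbf{Example 1.} Here the data are i.i.d., and (C1)--(C4), (C7), (C8), (A1) and (A2) all hold, but $\hat w$ is not asymptotically optimal.

Put $\delta=10^{-4}$ and let $L$ be a large constant. Take independent uniform signs $\sigma_t$, uniform variables $A_t,B_t$ on $[-1,1]$, and errors $\epsilon_t\sim\mathcal N(0,\delta^2)$. Let $(A_{1t},A_{2t})$ be $(A_t,\delta B_t)$ if $\sigma_t=1$ and $(\delta B_t,A_t)$ otherwise. Set
\[
X_t=(L\sigma_t+A_{1t},\ L\sigma_t+A_{2t},\ L\sigma_t)^\top,\qquad Y_t=X_{1t}+X_{2t}-X_{3t}+\epsilon_t .
\]
Model $s\in\{1,2\}$ uses $X_{st}$ alone. The map $(X_1,X_2,X_3,Y)\mapsto-(X_2,X_1,X_3,Y)$ preserves the law and exchanges the models. Any ties in the procedure are broken symmetrically.

\emph{The conditions.} Consider model 1 and condition on all the $(\sigma_t,X_{1t})$. The weights $b^{(1)}_{tt'}$ are then fixed. The variables $Y_t-X_{1t}=A_{2t}+\epsilon_t$ are independent and symmetric, with densities bounded below on compact sets. Hence $(\alpha^{*(1)},\beta^{*(1)})=(0,1)$. The terms defining $\Psi^{(1)}$ are bounded, conditionally centered, and conditionally independent for disjoint pairs, so $\Psi^{(1)}\le C$. Conditions (C1), (C3), (A1) and (A2) are immediate.

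Let $\ell$ be the length of the shortest interval containing at least $n/4$ of the $X_{1t}$. Since $X_{1t}$ has a bounded density, $\Pr(\ell\le x)\le2^n(Cx)^{\lceil n/4\rceil-1}$. Thus $\ell\ge1/C$ with high probability, and $\E\ell^{-20}\le C$ for large $n$. The MVE interval has length at least $\ell$, so $\hat h_t^{(1)}\ge\ell^2/C$. In any window, at least half of the pairs have $|X^{(1)}_{tt'}|\ge\ell/3$. Therefore
\[
\av{b^{(1)}_{tt'}|X^{(1)}_{tt'}|^j}_I\ge\ell^{4+j}/C,\qquad j=1,2 .
\]
The case $j=2$ gives (C2), and (C4) follows. The case $j=1$, with $\cL_I^{(1)}(\hat\beta_I^{(1)})\le\cL_I^{(1)}(0)$, bounds all slopes by $C\ell^{-5}\av{|Y_t|}_{[n]}$. A bound of the same form then holds for the intercepts and forecasts. So $\E U_n^2\le C$, and Proposition \ref{p2}(a) gives (C7) and (C8).

For $0<r\le1$, the increment $\cL_I^{(1)}(1\pm r)-\cL_I^{(1)}(1)$ has conditional mean at least $r^2\ell^6/C$. It changes by at most $C/n$ when one residual changes. By McDiarmid (1989), it deviates from that mean by more than $x$ with probability at most $2e^{-nx^2/C}$. A union bound and convexity show that the slopes are consistent uniformly over windows. The intercepts follow as in Step 3 of the proof of Proposition \ref{p1}. Hence $\max_{s,t}|\hat\mu_t^{(s)}-X_{st}|\overset{p}{\to}0$ and $\E U_n\to0$.

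\emph{The validation weights.} The statements about the sample in this paragraph and the next hold with high probability. Given $\sigma_t$, the point $(X_{1t},X_{2t})$ is uniform on a rectangle with sides $2$ and $2\delta$, so every strip of width $\delta/3$ has probability at most $1/4$. By the Glivenko--Cantelli theorem for half-planes, no strip of width $\delta/4$ contains half of the forecasts $\hat\mu_t$. The minor semi-axis of their MVE is therefore at least $\delta/8$, and so $\tau_{tt'}\ge1/C$ for all pairs. One of the two signs occurs at least $\lfloor(|V|+3)/2\rfloor$ times in $V$, and its forecasts lie in a disc of radius 2. The MVE thus has area at most $4\pi$ and major semi-axis at most $32/\delta$, and it contains a point of the majority sign. For large $L$, every point of the minority sign then has weight at most $\delta$.

\emph{The selected model weights.} Suppose the majority sign is $+1$. Then $\hat h_t^{(0)}|A_{2t}|\le\delta$ for all $t\in V$. Also $\av{|\epsilon_t|}_V\le\delta$ and $U_n\le\delta$. Since $w^\top e_t=w_2A_{1t}+w_1A_{2t}+\epsilon_t$,
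\[
|\cC(w)-w_2J|\le5\delta,\qquad\text{where }J=\av{\tau_{tt'}|A_{1t}-A_{1t'}|}_V .
\]
At least a quarter of the pairs have $\tau_{tt'}=1$, and these have $\sigma_t=\sigma_{t'}=1$. At most an eighth of all pairs have $|A_t-A_{t'}|\le1/10$. So $J\ge1/80$, and comparison with $w=(1,0)$ gives $\hat w_2\le800\delta<1/4$. If the majority sign is $-1$, then likewise $\hat w_1<1/4$.

\emph{The risk.} The function $R(x)=\cR^*(x,1-x)$ is bounded, convex and symmetric about $1/2$, so it is minimized at the interior point $1/2$. Moreover,
\[
2\{R(\tfrac14)-R(\tfrac12)\}=R(\tfrac14)-2R(\tfrac12)+R(\tfrac34)=\E\av{\tau_{tt'}\Lambda_{tt'}}_V,
\]
where $\Lambda_{tt'}$ is the corresponding second difference of $|w^\top e_{tt'}|$. It is bounded and nonnegative, and for $t\ne t'$ it has a fixed positive mean because $\epsilon_{tt'}$ is Gaussian. The right side is thus at least $1/C$ for large $n$. Since $\sup_\cW|\cR-\cR^*|\le\E U_n\to0$, we conclude that $\cR(\hat w)/\inf_\cW\cR\ge1+1/C$ with high probability.

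If one random sign is shared by all periods and all leverage weights are set to one, the same argument applies without the paragraph on validation weights. In that version (A2) and (A3) hold and (A1) fails.

\medskip\noindent
\textbf{Example 2.} This example explains why we do not also prove the limit law in Theorem 3 of LL: its variance omits the fluctuation of the approximation bias.

Let $X_{1t},X_{2t}$ be uniform on $\{0,\pm2,\pm5\}$ and $\epsilon_t\sim\mathcal N(0,1)$, all independent. Let $Y_t=X_{1t}+X_{2t}+\epsilon_t$, with no treatment effect, and use the single model with regressor $X_{1t}$. By symmetry $(\alpha^*,\beta^*)=(0,1)$. Outside an event of exponentially small probability, the MVE of the regressor is $[-2,2]$ and all $b_{tt'}$ equal one.

The conditions of that theorem hold. In particular, its (C6) is the central limit theorem for two scores whose projections are nondegenerate and uncorrelated. Its (C9) holds because at least a quarter of the pairs have $\tau_{tt'}=1$, while the proportion with $X_{1t}=X_{1t'}$ tends to $1/5$.

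By Proposition \ref{p1}, we may let the post-treatment length $T_2$ diverge so slowly that $T_2/n\to0$ and $\sqrt{T_2}(|\hat\alpha_{[n]}|+|\hat\beta_{[n]}-1|)\overset{p}{\to}0$. The estimated effect $\hat\Delta_1$, which is the mean post-treatment residual, then satisfies
\[
\sqrt{T_2}\,\hat\Delta_1=T_2^{-1/2}\sum_{t=n+1}^{n+T_2}(X_{2t}+\epsilon_t)+o_p(1)\overset{d}{\to}\mathcal N(0,63/5).
\]
Theorem 3 of LL gives $\mathcal N(0,1)$ in this case.

\section*{Supplementary Material}

\subsection*{S.1\quad A technical lemma}

Let $P$ be the law of $Z_1$ and $P_I$ the empirical law on a window $I$, so that $P_I\le2P_{[n]}$. Write $Q\varphi=\int\varphi\,dQ$ and $Q^2K=\iint K\,dQ\,dQ$. We regard $e^{(s)}$ and $\mu^{*(s)}$ as functions of $z=(y,x)$, and a prime denotes evaluation at a second point $z'$. Put
\[
\lambda=\rho_1/\bar p,\qquad \omega(M)=\log n\,\sqrt{\log(nM)/n}.
\]
By (C1)--(C3), $\lambda\le\rho_1\le4c^2\bar f$. By \eqref{rate}, $\omega\big(S(3n)^{\bar p}\big)=o(\lambda)$.

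Let $a=\kappa/(1+\bar f)\le1$. Condition (A2) and the bound on the derivative of $g$ show that
\begin{equation}\label{minor}
\text{given $X_t$, each $e_t^{(s)}$ has density at least $a$ on $[-a,a]$.}
\end{equation}
Hence $\E(Y_t^2\mid X_t)\ge a\int_{-a}^a(\mu_t^{*(s)}+u)^2du\ge2a^2(\mu_t^{*(s)})^2$ for every $s$. The residuals therefore have a common envelope:
\begin{equation}\label{env}
H=\max_s|e^{(s)}|\quad\text{satisfies}\quad PH^2\le C .
\end{equation}

We use the following inequality of Merlev\`ede et al.\ (2009, Theorem 1). If $W_1,W_2,\dots$ are centered, bounded by $B$, and satisfy the mixing bound in (A1), then for $m\ge4$ and $x>0$,
\[
\Pr\Big(\Big|\sum_{t\le m}W_t\Big|\ge x\Big)\le2\exp\Big(-\frac{c_\gamma x^2}{mB^2+Bx\log m\log\log m}\Big),
\]
where $c_\gamma>0$ depends only on $\gamma$. For $|\varphi|\le1$ and $0<x\le2$, it gives $\Pr(|(P_I-P)\varphi|>x)\le2\exp\{-nx^2/(C\log^2n)\}$. For $x>2$ this probability is zero. There are at most $n^2$ windows. A union bound and integration in $x$ thus give, for any $M$ nonrandom functions bounded by one,
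\begin{equation}\label{single}
\E\max_{I,\varphi}|(P_I-P)\varphi|\le C\omega(M).
\end{equation}

\begin{lemma}\label{pairs}
Take $M$ nonrandom triples of functions $(h,e,d)$ with $0\le h\le1$, $|e|\le H$ and $|d|\le1$. Associate with each the kernel
\[
K(z,z')=hh'\big\{|e-e'-(d-d')|-|e-e'|\big\}.
\]
Then $\E\max_{I,K}|P_I^2K-P^2K|\le C\omega(M)$.
\end{lemma}

\begin{proof}
Replace $h$ by $h\ind\{H\le n\}$, and round $e$ and $d$ to the nearest multiples of $1/n$. Since $|K|\le2$, this changes $K$ by at most $3/n+2\cdot\ind\{H>n\}+2\cdot\ind\{H'>n\}$. By \eqref{env}, it changes the expected maximum by $O(1/n)$.

Now $(e',d')$ takes at most $9n^3$ values where $h'\ne0$. So every section $K(\cdot,z')$ is $h'$ times one of at most $9n^3$ fixed functions bounded by 2. As $K$ is symmetric,
\[
P_I^2K-P^2K=\int(P_I-P)K(\cdot,z')\;d(P_I+P)(z').
\]
Apply \eqref{single} to these $9n^3M$ functions, and note that $\omega(9n^3M)\le C\omega(M)$.
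\end{proof}

\subsection*{S.2\quad Proof of Proposition \ref{p1}}

Fix $0<r\le a/(2c)$. For $v\in\mathbb R^{p_s}$ with $\|v\|_1\le r$, let $K_{s,v}$ be the kernel of the triple $(h_s,e^{(s)},d)$, where $d=x^{(s)\top}v$ and so $|d|\le a/2$. Define
\[
G_s(v)=P^2K_{s,v},\qquad \hat G_{s,I}(v)=\cL_I^{(s)}(\beta^{*(s)}+v)-\cL_I^{(s)}(\beta^{*(s)}).
\]
All $o(\lambda)$ terms below are uniform in $s$ and $v$.

\emph{Step 1: approximation.} The quantities $\hat G_{s,I}(v)$ and $P_I^2K_{s,v}$ differ only in their weights, and hence by at most $8\eta_s$. The kernel $K_{s,v}$ is $2c$-Lipschitz in $v$ for the $\ell_1$ norm, and the ball $\|v\|_1\le r$ has a $1/n$-net of at most $(3n)^{\bar p}$ points. Lemma \ref{pairs} on these nets and (A3) give
\begin{equation}\label{unif}
\E\max_{s,I}\sup_{\|v\|_1\le r}|\hat G_{s,I}(v)-G_s(v)|
\le C\omega\big(S(3n)^{\bar p}\big)+\frac{4c}n+8\,\E\max_{s\ge1}\eta_s=o(\lambda).
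\end{equation}

\emph{Step 2: slopes.} Let $\|v\|_1=r$ and $D=d-d'\in[-a,a]$. The function
\[
u\longmapsto|u-D|-2|u-D/2|+|u|
\]
is a nonnegative tent supported between $0$ and $D$, with area $D^2/2$. Under $P\otimes P$ and given both covariate vectors, $e^{(s)}-e^{(s)\prime}$ has density at least $a^3$ on $[-a,a]$, by \eqref{minor} and convolution. Integrating the tent against this density yields
\begin{equation}\label{tent}
G_s(v)-2G_s(v/2)\ge\tfrac12a^3\,P^2(h_sh_s'D^2).
\end{equation}

For any probability measure $Q$ we have $Q^2(h_sh_s'D^2)=2\{Q(h_s)\,Q(h_sd^2)-[Q(h_sd)]^2\}$. By \eqref{single}, replacing $P$ by $P_{[n]}$ in this expression costs $o(\lambda)$ in expectation. By (A3), so does then replacing $h_s(X_t)$ by $\hat h_t^{(s)}$. Using $f_{tt'}\le\bar f$, (C2) and $\|v\|_2^2\ge r^2/\bar p$, we obtain
\begin{equation}\label{gram}
P^2(h_sh_s'D^2)\ge v^\top\Omega^{(s)}v/\bar f-o(\lambda)\ge\lambda r^2/\bar f-o(\lambda).
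\end{equation}

The definition of $\beta^{*(s)}$ gives $\E\hat G_{s,[n]}(v/2)\ge0$, so $G_s(v/2)\ge-o(\lambda)$ by \eqref{unif}. Together with \eqref{tent} and \eqref{gram}, this shows that
\[
G_s(v)\ge\frac{a^3r^2}{2\bar f}\,\lambda-o(\lambda)\qquad\text{whenever }\|v\|_1=r .
\]
By \eqref{unif} and Markov's inequality, with probability tending to one all the $\hat G_{s,I}$ are positive on their spheres $\|v\|_1=r$. They are convex and vanish at zero, so their minimizers lie inside. Thus $\max_{s,I}\|\hat\beta_I^{(s)}-\beta^{*(s)}\|_1\le r$ on this event.

\emph{Step 3: intercepts.} By stationarity, zero is a median of $e^{(s)}$. So \eqref{minor} bounds both $P(e^{(s)}>r)$ and $P(e^{(s)}<-r)$ by $1/2-ar$. Apply \eqref{single} to these $2S$ indicators. With probability tending to one, for every $s$ and every window, fewer than half of the $e_t^{(s)}$ exceed $r$ and fewer than half lie below $-r$. On the event of Step 2, $Y_t-X_t^{(s)\top}\hat\beta_I^{(s)}$ is within $cr$ of $\alpha^{*(s)}+e_t^{(s)}$. Hence $|\hat\alpha_I^{(s)}-\alpha^{*(s)}|\le(1+c)r$. Since $r$ can be arbitrarily small, the proposition follows. \qed

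\subsection*{S.3\quad Proof of Proposition \ref{p2}}

(a) For $t\ne t'$, the variable $w^\top e_{tt'}$ is $\epsilon_{tt'}$ plus a linear function of $X_{tt'}$, so $\Pr(|w^\top e_{tt'}|\le x)\le2\bar fx$. Also $\av{\tau_{tt'}}_V\ge1/4$, and the diagonal makes up a fraction $2/n$ of $V^2$. Averaging the inequality $\tau|u|\ge x(\tau-\ind\{|u|\le x\})$, valid for $0\le\tau\le1$, gives
\[
\cR^*(w)\ge x\,(1/4-2\bar fx-2/n).
\]
Take $x=1/(16\bar f)$.

(b) Write $e_w=\sum_sw_se^{(s)}$. Since $|e_w|\le H$, we have $\xi_n\le2PH\le C$. Fix an integer $k\ge1$, and put $h=h_0\ind\{H\le k\}$ and $K_w=hh'|e_w-e_w'|$.

We first replace the weights. The variables $\chi_t=|\hat h_t^{(0)}-h(Z_t)|$ lie in $[0,1]$, so $\E\av{\chi_t^2}_V\le\E\eta_0+P(H>k)$. By the Cauchy--Schwarz inequality and \eqref{env},
\[
\E\sup_w|\cC^*(w)-P_V^2K_w|\le\E\av{(\chi_t+\chi_{t'})\{H(Z_t)+H(Z_{t'})\}}_V\le C(\E\eta_0+k^{-2})^{1/2}.
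\]

Next we discretize the simplex. Draw $k$ indices independently with probabilities $w$. Let $\tilde w$ be their vector of relative frequencies, and let $\tilde\E$ average over the draws. Whatever $w$ is, $\tilde w$ lies in one fixed set of at most $S^k$ points. For every $z$, the variance of a sample mean gives $\tilde\E|e_{\tilde w}(z)-e_w(z)|\le H(z)/\sqrt k$. Consequently
\[
|Q^2K_w-\tilde\E\,Q^2K_{\tilde w}|\le2\,QH/\sqrt k\qquad\text{for }Q=P\text{ and }Q=P_V .
\]
Moreover, $K_{\tilde w}/k$ is the kernel of the triple $(h,\,0,\,e_{\tilde w}\ind\{H\le k\}/k)$. Lemma \ref{pairs} therefore yields
\[
\E\sup_w|P_V^2K_w-P^2K_w|\le Ck\,\omega(S^k)+C/\sqrt k .
\]

For fixed $k$, $\omega(S^k)\le\sqrt k\,\omega(S)\to0$. Hence $\limsup_n\E\sup_w|\cC^*(w)-P^2K_w|\le C/\sqrt k$, where $C$ does not depend on $k$. Since $P^2K_w$ is nonrandom, Jensen's inequality gives the same bound with $\cR^*$ in place of $\cC^*$. Add the two bounds and let $k\to\infty$. \qed

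\subsection*{S.4\quad Proof of Theorem \ref{main}}

We first check that (C4) implies \eqref{rate}. Since $\rho_2\ge\rho_2^{(1)}>0$, the last part of (C4) gives $1+\log S\le C\rho_1^2\bar p\log n$ for large $n$. As $\rho_1\le C$, both $\log S$ and $\rho_1^{-2}$ are $O(\bar p\log n)$. It thus suffices to show that $\rho_1^{-2}\bar p^3\log^3n=o(n)$. When $\bar p\ge\log^2n$, this follows from $\bar p^4\log n=o(\rho_1^2n)$. When $\bar p<\log^2n$, the left side is $O(\log^{12}n)$.

Now assume \eqref{rate}. By Proposition \ref{p1} and (C3),
\[
U_n\le2\max_{s}\max_{t\in V}|\hat\mu_t^{(s)}-\mu_t^{*(s)}|\overset{p}{\to}0 .
\]
Since $\xi_n\le C$, Condition (C7) makes $U_n$ uniformly integrable, so $\E U_n\to0$. We have $|\cC-\cC^*|\le U_n$ and $|\cR-\cR^*|\le\E U_n$ on $\cW$. Proposition \ref{p2} then gives
\[
\E\sup_\cW|\cC-\cR|\to0,\qquad \inf_\cW\cR\ge\frac1{256\bar f}-o(1).
\]
Finally, $\hat w$ minimizes $\cC$, so $0\le\cR(\hat w)-\inf_\cW\cR\le2\sup_\cW|\cC-\cR|$. Divide by $\inf_\cW\cR$ and take expectations. \qed

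\section*{References}
{\small
\begin{description}
\setlength{\itemsep}{0pt}
\item Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict: a case study of the Basque Country. \emph{American Economic Review} 93, 113--132.
\item Bartlett, P. L., Jordan, M. I. and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association} 101, 138--156.
\item Beutner, E. and Z\"ahle, H. (2012). Deriving the asymptotic distribution of U- and V-statistics of dependent data using weighted empirical processes. arXiv:1207.5899.
\item Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. \emph{Journal of Econometrics} 167, 38--46.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Available as arXiv:1107.3806.
\item Hsiao, C., Ching, H. S. and Wan, S. K. (2012). A panel data approach for program evaluation: measuring the benefits of political and economic integration of Hong Kong with mainland China. \emph{Journal of Applied Econometrics} 27, 705--740.
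\item Lecu\'e, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. arXiv:1312.4349.
\item Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. \emph{Journal of Econometrics} 188, 40--58.
\item Lv, J. and Li, J. (2026). Rank-based model average estimator for average treatment effects. arXiv:2610.15553.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. \emph{IMS Collections} 5, 273--292. arXiv:1202.4777.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\item Rousseeuw, P. J. and van Zomeren, B. C. (1990). Unmasking multivariate outliers and leverage points. \emph{Journal of the American Statistical Association} 85, 633--639.
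\item Shen, Y., Han, F. and Witten, D. (2020). Exponential inequalities for dependent V-statistics via random Fourier features. arXiv:2001.01297.
\item Wan, Z., Fang, F. and Jiang, B. (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.
\item Yu, D., Zhang, X. and Liang, H. (2024). Unified optimal model averaging with a general loss function based on cross-validation. arXiv:2412.09804.
\item Zhang, X. and Liu, C.-A. (2023). Model averaging prediction by $K$-fold cross-validation. \emph{Journal of Econometrics} 235, 280--301.
\end{description}
}

\end{document}
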